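\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{ack}{Ackermann's Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\SQEMA}{\textsf{SQEMA}}
\newcommand{\dia}{\Diamond}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ov}{\overline}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Ackermann's lemma and canonicity]{Elimination by Ackermann's lemma in a fixed order implies canonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
First-order definability and canonicity are independent properties of modal formulae, yet the algorithms SQEMA and ALBA establish both at once. Their canonicity proofs rest on a syntactic invariant which every rule has to maintain.

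We show that no such invariant is needed. Suppose that the predicate variables in the standard translation of $\neg\phi$ can be eliminated by Ackermann's lemma, one at a time and in the same order throughout the formula, with arbitrary first-order equivalences applied in between. Then $\phi$ is locally d-persistent, and hence canonical. The theorem relativizes to the models of any first-order theory and extends to all normal lattice expansions. It fails if the order may vary between the cases of a first-order case distinction. It follows that success of the unrestricted monotonicity-based version of SQEMA implies canonicity, and so does success of DLS with standard unskolemization. For DLS this was known for formulae in one variable.

We also characterize the formulae admitting such an elimination by a countability condition on their refuting valuations. This gives a Sahlqvist theorem with no syntactic hypothesis. It covers formulae which are not frame equivalent to any set of formulae on which SQEMA succeeds.
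\end{abstract}

\maketitle

\section*{Introduction}

A modal axiom is most useful when it is both \emph{elementary} and \emph{canonical}, for it then axiomatizes the logic of a first-order definable class of frames. Neither property implies the other, as examples of Fine \cite{Fine} and van Benthem \cite{vB} show. Nevertheless, the main sufficient conditions deliver the two together. This is so for Sahlqvist formulae \cite{Sahlqvist}, for inductive formulae \cite{GV}, for the formulae on which the algorithm \SQEMA\ of Conradie, Goranko and Vakarelov \cite{CGV} succeeds, and for the inequalities reduced by its lattice-based descendant ALBA \cite{CP12,CP19}.

These algorithms, like the earlier algorithm DLS \cite{DLS}, are driven by the following observation from \cite{Ackermann}. We write $A\subseteq P$ for $\forall u(A(u)\to P(u))$, and similarly $P\subseteq A$.

\begin{ack}
Let $A(u)$ be a formula without the predicate variable $P$. If $B$ is downwards monotone in $P$, then $\exists P(A\subseteq P\land B)$ is equivalent to $B(A/P)$. If $B$ is upwards monotone in $P$, then $\exists P(P\subseteq A\land B)$ is equivalent to $B(A/P)$.
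\end{ack}

The lemma accounts for the first-order equivalent. Canonicity needs a separate argument, because in a descriptive frame the set defined by $A$ need not be admissible. The argument of \cite{CGV} builds on that of Sambin and Vaccaro \cite{SV}. One checks that every rule keeps $A$ `syntactically closed' and $B$ `syntactically open', and one proves a topological version of the lemma for formulae of these shapes.

Any strengthening of the algorithm must then respect this invariant or lose the guarantee. Conradie and Goranko \cite{CG} replaced the polarity test of \SQEMA\ by a monotonicity test, and obtained canonicity only for restricted versions of the resulting algorithm. DLS works on first-order translations, where the invariant is not available. Conradie \cite{Conradie} proved that its success implies canonicity for formulae in a single propositional variable. To our knowledge the general case has remained open.

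In this paper we prove that the invariant can be dispensed with. Call $\phi$ \emph{reducible} if the predicate variables of the standard translation of $\neg\phi$ can be eliminated one after another, each from the whole formula, by Ackermann's lemma. Before each elimination the current formula may be replaced by \emph{any} equivalent first-order formula. (Definition \ref{def:red} is the precise version.) Our results are as follows.

\begin{itemize}
\item Every reducible formula is locally d-persistent, and hence canonical. If the equivalences use a first-order theory $T$, persistence holds for the descriptive frames which satisfy $T$ (Theorem \ref{thm:main}).

\item Consequently, success implies canonicity for the unrestricted monotonicity-based \SQEMA, and for DLS with standard unskolemization in any number of variables (Corollary \ref{cor:alg}).

\item Reducibility has a purely semantic description. Call a convex family of sets with a least or a greatest member a \emph{cone}. Then $\phi$ is reducible if and only if its variables can be ordered as follows: on every countable pointed frame, for any values of the earlier variables, the values of the next variable which extend to a refutation of $\phi$ form a countable union of cones (Theorem \ref{thm:sem}). This condition alone therefore makes $\phi$ elementary and canonical.

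\item Some reducible formulae are not frame equivalent to any set of pure hybrid formulae, even with inverse and universal modalities. So no reformulation brings them within the scope of \SQEMA\ (Proposition \ref{prop:pure}).

\item The common order of elimination is essential. If two cases of a first-order case distinction may use different orders, a non-canonical formula can be reduced (Example \ref{ex:order}).

\item The canonicity theorem holds for all normal lattice expansions, distributive or not (Theorem \ref{thm:LE}).
\end{itemize}

The idea of the proof is to apply Ackermann's lemma in a saturated extension of the descriptive frame, rather than in the frame itself. The extension maps onto the frame by a bounded morphism, as in Fine's proof \cite{Fine} that the logic of an elementary class is canonical. Fine's theorem does not tell us that a given formula axiomatizes such a logic. For that we use a separation lemma, a variant of the fact from nonstandard analysis that the standard part of an internal set is closed. The semantic description is a definability theorem in the tradition of Chang and Makkai (see \cite{CK}) and of Reyes \cite{Reyes}. For lattices we use the embedding of Gehrke, Harding and Venema \cite{GHV}, in a setting close to Goldblatt's \cite{Goldblatt}.

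Section 1 fixes notation. Section 2 defines reductions and shows that \SQEMA\ and DLS produce them, and Section 3 gives examples. The canonicity theorem is proved in Section 4, the semantic description in Section 5, and the lattice version in Section 6. Section 7 discusses the limits of the method.

\section{Preliminaries}

\subsection{Languages and translations}

We use the basic modal language with its Kripke semantics and standard translation $\ST$, see \cite{BRV,CGV}. The propositional variable $p_i$ is translated by the unary predicate variable $P_i$.

Let $L$ be a first-order language with equality which consists of the binary relation symbol $R$, a constant $c$ for the current state, and possibly finitely many further relation symbols. An $L$-structure $M$ has an underlying pointed frame $(W,R,w)$, where $w$ interprets $c$. For a sentence $\Psi$ of $L(P_1,\dots,P_i)$ and sets $X_1,\dots,X_i\subseteq W$, the notation $M\models\Psi(X_1,\dots,X_i)$ has the obvious meaning.

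Throughout, $T$ is a set of $L$-sentences. In particular, it does not mention predicate variables. Two sentences are \emph{$T$-equivalent} if they have the same truth value in every model of $T$, under every interpretation of the predicate variables. A formula is \emph{downwards monotone in $P$ over $T$} if, in every model of $T$ and for all values of its other variables, its truth is preserved when the value of $P$ shrinks. \emph{Upwards monotone} is defined dually.

A \emph{pure formula} is built from $\top$ and nominals by the Boolean connectives, $\dia$, the inverse modality $\dia^{-1}$ and the universal modality. It is valid in a frame if it is true everywhere under every assignment of points to the nominals.

\subsection{Descriptive frames}

A \emph{general frame} is a triple $\mathfrak F=(W,R,\WW)$, where the family $\WW$ of \emph{admissible} subsets of $W$ is a Boolean algebra closed under $\dia$. It is \emph{descriptive} if it is:
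\begin{itemize}
\item \emph{differentiated}: distinct points are separated by an admissible set;
\item \emph{tight}: if $v\in\dia U$ for every admissible $U$ containing $v'$, then $Rvv'$;
\item \emph{compact}: every subfamily of $\WW$ with the finite intersection property has non-empty intersection.
\end{itemize}
Validity in $\mathfrak F$ refers to admissible valuations only. A formula $\phi$ is \emph{locally d-persistent} if $\mathfrak F,w\Vdash\phi$ implies $(W,R),w\Vdash\phi$ for all descriptive $\mathfrak F$ and all $w\in W$. It is \emph{d-persistent} if the same holds for validity in the whole frame. Either property implies canonicity \cite{BRV}.

Recall also that if $h\colon(W',R')\to(W,R)$ is a bounded morphism, then a modal formula is true at $h(a)$ under the valuation $X_1,\dots,X_n$ if and only if it is true at $a$ under $h^{-1}[X_1],\dots,h^{-1}[X_n]$.

\subsection{Facts from model theory}

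A structure is \emph{$\kappa$-saturated} if it realizes every finitely satisfiable set of formulae with finitely many free variables and fewer than $\kappa$ parameters. For every infinite $\kappa$, every structure has a $\kappa$-saturated elementary extension \cite{CK}. This is all that the canonicity proofs require.

Section 5 uses four more facts, for which see \cite{BS,CK,Kaye,Lyndon}. Here languages are finite, and `countable' includes finite. A structure is \emph{recursively saturated} if it realizes every finitely satisfiable recursive set of formulae with finitely many free variables and parameters. This property passes to reducts.
\begin{enumerate}
\item[(M1)] Every consistent theory has a countable recursively saturated model.
\item[(M2)] In a countable recursively saturated structure, any two finite tuples of the same type are conjugate under an automorphism.
\item[(M3)] Let $N$ be countable and recursively saturated, and let $\ov a$ be a finite tuple in $N$. Let $\Sigma$ be a recursive set of sentences in the language of $(N,\ov a)$ with one new relation symbol. If $\Sigma$ is consistent with $\mathrm{Th}(N,\ov a)$, then $(N,\ov a)$ can be expanded to a model of $\Sigma$.
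\item[(M4)] (Lyndon interpolation.) If $\chi\models\chi'$, there is a sentence $B$ with $\chi\models B\models\chi'$ such that every relation symbol, other than equality, which occurs positively (negatively) in $B$ occurs positively (negatively) in both $\chi$ and $\chi'$.
\end{enumerate}

\section{Ackermann reductions}

\subsection{The definition}

\begin{defi}\label{def:form}
A first-order sentence is an \emph{Ackermann form in $P$ over $T$} if it is a finite disjunction of sentences of the two kinds
\begin{align}
&\exists\ov z\,\big(A\subseteq P\land B\big), &&\text{$B$ downwards monotone in $P$ over $T$}, \tag{$\uparrow$}\\
&\exists\ov z\,\big(P\subseteq A\land B\big), &&\text{$B$ upwards monotone in $P$ over $T$}. \tag{$\downarrow$}
\end{align}
Here $A=A(u,\ov z)$ does not contain $P$, and $B=B(P,\ov z)$. Both may contain other predicate variables. The \emph{resultant} of the form is the disjunction of the corresponding sentences $\exists\ov z\,B(A/P)$.
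\end{defi}

The two kinds may occur together. A sentence without $P$ counts as being of kind ($\uparrow$), with $A=\bot$.

\begin{defi}\label{def:red}
Let $p_1,\dots,p_n$ list the variables of a modal formula $\phi$ in some order. A \emph{reduction of $\phi$ over $T$} is a sequence of sentences $\Psi_n,\dots,\Psi_0$ such that:
\begin{enumerate}
\item $\Psi_n$ is $\ST(\neg\phi,c)$;
\item for $1\le i\le n$, the sentence $\Psi_i$ is $T$-equivalent to an $L(P_1,\dots,P_i)$-sentence which is an Ackermann form in $P_i$ over $T$, with resultant $\Psi_{i-1}$.
\end{enumerate}
We call $\phi$ \emph{reducible over $T$} if it has a reduction for some listing of its variables, and \emph{reducible} if this holds with $T=\emptyset$. \emph{Global} reductions are defined in the same way, starting from $\Psi_n=\exists x\,\ST(\neg\phi,x)$.
\end{defi}

Nothing is assumed about how the equivalences in (2) are obtained, and $A$ and $B$ need not be translations of modal or hybrid formulae.

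\begin{prop}[Correctness]\label{prop:correct}
For any reduction over $T$, local or global, and any $i\le n$, the sentence $\Psi_i$ is $T$-equivalent to $\exists P_{i+1}\dots\exists P_n\Psi_n$. In particular, $\neg\Psi_0$ is a first-order correspondent of $\phi$ on the models of $T$, local or global respectively.
\end{prop}

\begin{proof}
The quantifier $\exists P_i$ commutes with disjunction and with $\exists\ov z$. So $\Psi_{i-1}$ is $T$-equivalent to $\exists P_i\Psi_i$, by Ackermann's lemma.
\end{proof}

\subsection{\SQEMA\ produces reductions}

We refer to \cite[Section 2]{CGV} for the rules of \SQEMA. By \emph{monotonicity-based} \SQEMA\ we mean the version whose Ackermann-rule asks only that the $\beta$-formulae be downwards monotone in the variable being eliminated, with no further condition.

\begin{lem}\label{lem:sqema}
If \SQEMA\ or monotonicity-based \SQEMA\ succeeds on $\phi$, then $\phi$ is semantically equivalent to a conjunction of reducible formulae.
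\end{lem}

\begin{proof}
The algorithm writes $\neg\phi$ as a disjunction of modal formulae $\alpha_k$ and treats each separately. We show that the run on $\alpha_k$ gives a reduction of $\neg\alpha_k$.

Translate a system of equations with conjunction $\sigma$ as $\exists\ov y\,\forall x\,\ST(\sigma,x)$. The nominal for the current state is read as $c$, and $\ov y$ corresponds to the other nominals. A variable $p$ is translated by $\neg P$ if its polarity has been switched an odd number of times, and by $P$ otherwise.

The translation of the initial system is equivalent to $\ST(\alpha_k,c)$. The rules for the connectives, the auxiliary rules and polarity switching preserve the translation up to equivalence. A system to which the Ackermann-rule applies translates, up to equivalence, to a sentence of kind ($\uparrow$) or ($\downarrow$), and the rule produces the resultant. Substitution of $\bot$ or $\top$ for a variable of uniform polarity is the case $A=\bot$ or $A=\top$. A variable which disappears by simplification is eliminated vacuously.
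\end{proof}

\subsection{DLS produces reductions}

DLS \cite{DLS} eliminates the variables one at a time, each from the whole formula. It may introduce Skolem functions on the way, so a short argument is needed. A round for the variable $P$ runs as follows.

\begin{description}
\item[Phase 1] The current sentence is rewritten as an equivalent disjunction of sentences $\exists\ov z(C\land D)$ in negation normal form, with $C$ positive and $D$ negative in $P$. Existential quantifiers outside the scope of all universal ones are moved into $\ov z$. We also absorb into $\ov z$ any Skolem constants of the next phase.

\item[Phase 2] In each disjunct, either $C$ is Skolemized into an equivalent formula $\exists\ov f(A\subseteq P\land E)$, or $D$ into an equivalent formula $\exists\ov f(P\subseteq A\land E)$. The formulae $A$ and $E$ do not contain $P$, and the arguments of the Skolem functions in $A$ are variables bound in $A$. The two alternatives are symmetric, and we follow the first.

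\item[Phase 3] Ackermann's lemma gives $\exists\ov f(D(A/P)\land E)$. The round succeeds if $\ov f$ can be removed in every disjunct. The first-order result may then be simplified.
\end{description}

By \emph{standard unskolemization} we mean that $\ov f$ is removed using only the following steps, on formulae in negation normal form. Bound variables may be renamed, and adjacent quantifiers of the same kind permuted. Universal quantifiers may be moved outwards by the laws
\[
\forall x\,\alpha\land\forall x\,\beta\equiv\forall x(\alpha\land\beta),\quad
\forall x\,\alpha\land\gamma\equiv\forall x(\alpha\land\gamma),\quad
\forall x\,\alpha\lor\gamma\equiv\forall x(\alpha\lor\gamma),
\]
where $x$ is not free in $\gamma$. Finally, $\exists f\,\forall\ov x\,\theta(f(\ov x))$ may be replaced by $\forall\ov x\,\exists y\,\theta(y)$, provided that $f$ occurs only in the term $f(\ov x)$. We make no claim about implementations which remove Skolem functions by further heuristics.

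The next lemma is in the spirit of the analysis of DLS in \cite{Conradie}.

\begin{lem}\label{lem:dls}
If DLS with standard unskolemization succeeds on $\exists\ov P\,\ST(\neg\phi,c)$, then $\phi$ is reducible. If it succeeds on $\exists\ov P\,\exists x\,\ST(\neg\phi,x)$, then $\phi$ is globally reducible.
\end{lem}

\begin{proof}
The output of a round is equivalent to its input prefixed by $\exists P$. So it suffices to show that, in a successful round, each disjunct $\exists\ov z(C\land D)$ is equivalent to an Ackermann form.

If no Skolem function occurs in $A$, then $C$ is equivalent to $A\subseteq P\land\exists\ov f E$, and hence to $A\subseteq P\land C(\top/P)$. The disjunct is then equivalent to a sentence of kind ($\uparrow$).

Suppose that $f$ occurs in $A$. Each occurrence of $\neg P(t)$ in $D$ yields a copy of $\neg A(t)$, with its own universal quantifiers binding the arguments of $f$. For $f$ to be removed, these copies of the quantifiers must be merged and brought to the front. The permitted steps never move them past an existential quantifier, and never merge quantifiers from the two sides of a disjunction. Hence $D$ is built from literals $\neg P(t)$ and $P$-free formulae by conjunction, universal quantification, and disjunction with $P$-free formulae.

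Every such formula is equivalent to one of the shape $P\subseteq A'\land E'$, with $A'$ and $E'$ free of $P$. Indeed, $\neg P(t)$ is equivalent to $P\subseteq(u\ne t)$, and the shape is clearly closed under conjunction and universal quantification. For $P$-free $\gamma$, the formula $\gamma\lor(P\subseteq A'\land E')$ is equivalent to $P\subseteq(\gamma\lor A')\land(\gamma\lor E')$. So the disjunct is equivalent to $\exists\ov z(P\subseteq A'\land E'\land C)$, which is of kind ($\downarrow$).
\end{proof}

\section{Some examples}

We first show that free first-order reasoning gives access to new frame conditions.

\begin{exa}\label{ex:new}
Let $\phi_0$ be the formula
\[
\dia\Box\bot\to\Big((\Box q_1\to\Box\Box q_1)\land\Box\big((q_2\to\dia q_2)\lor\Box(q_3\to\dia q_3)\big)\land\dia(p\leftrightarrow\dia p)\Big).
\]
The variables $q_1,q_2,q_3$ are eliminated as for any Sahlqvist formula. What remains is equivalent to $\delta\land(\neg\tau\lor\Theta(P))$, where $\delta=\ST(\dia\Box\bot,c)$ and
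\begin{align*}
\tau&=\forall y\forall z\big(Rcy\land Ryz\to Rcz\land(Ryy\lor Rzz)\big),\\
\Theta(P)&=\forall y\big(Rcy\to(P(y)\leftrightarrow\forall z(Ryz\to\neg P(z)))\big).
\end{align*}

Assume $\tau$ and $\Theta(P)$. By $\Theta(P)$, no reflexive successor of $c$ is in $P$. By $\tau$, an irreflexive successor of $c$ sees only reflexive successors of $c$, so it is in $P$. Thus, on the successors of $c$, the set $P$ agrees with $A(u):=Rcu\land\neg Ruu$. Moreover, under $\tau$ the truth of $\Theta(P)$ depends only on those points. Our sentence is therefore equivalent to the Ackermann form
\[
(\delta\land\neg\tau)\ \lor\ \Big(A\subseteq P\land\forall u\big(Rcu\land Ruu\to\neg P(u)\big)\land\delta\land\tau\land\Theta(A)\Big).
\]
Under $\tau$, the sentence $\Theta(A)$ says that every reflexive successor of $c$ has an irreflexive successor. So $\phi_0$ is reducible, with local correspondent
\[
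\delta\to\tau\land\exists y\big(Rcy\land Ryy\land\forall z(Ryz\to Rzz)\big).
\]
\end{exa}

\begin{prop}\label{prop:pure}
The class of frames of $\phi_0$ is not definable by any set of pure formulae. Hence $\phi_0$ is not frame equivalent to any set of formulae on which \SQEMA\ or monotonicity-based \SQEMA\ succeeds, and in particular not to any set of inductive formulae.
\end{prop}

\begin{proof}
Let $G$ have points $o$, $d$, and $a_k,b_k$ for $k\in\omega$. The point $o$ sees all other points, $d$ sees nothing, $a_k$ sees $a_k$ and $b_k$, and $b_k$ sees $a_k$. Obtain $F$ from $G$ by adding a point $\ell$ and the edges $(o,\ell)$ and $(\ell,\ell)$. In both frames $\delta$ holds only at $o$, and $\tau$ holds there. By the correspondent above, $\phi_0$ is valid in $F$ but not in $G$.

Suppose that a pure formula is refuted in $G$ under some assignment to its nominals. Choose $k$ such that $a_k$ and $b_k$ are not named. Take the identity relation on $G$ together with the pairs $(a_k,\ell)$ and $(b_k,\ell)$. This is a bisimulation between $G$ and $F$ for both $R$ and $R^{-1}$. It is total on both sides, and it respects the nominals when they are assigned the same points in $F$. So the formula is refuted in $F$ too. Thus every set of pure formulae valid in $F$ is valid in $G$.

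The second claim follows because both algorithms return pure equivalents, and \SQEMA\ succeeds on all inductive formulae \cite{CGV}.
\end{proof}

In \cite{CGV} the order of elimination affects only whether a run succeeds. In the present generality it also affects canonicity.

\begin{exa}\label{ex:order}
Consider van Benthem's formula
\[
\nu(p)=\Box\dia\top\to\Box\big(\Box(\Box p\to p)\to p\big).
\]
The logic it axiomatizes is Kripke incomplete \cite{vB}. So neither $\nu(p)$ nor $\nu(p)\land\nu(q)$ is canonical.

Put $N(P)=\ST(\neg\nu(p),c)$ and $\eta=\ST(\Box\dia\top\land\dia\top,c)$. Clearly $N(P)$ implies $\eta$. Conversely, suppose that $\eta$ holds and $Rcz$, and give $p$ the value $W\setminus\{z\}$. Then $\Box p\to p$ holds at every successor of $z$: at those other than $z$ because $p$ is true, and at $z$, if it is reflexive, because $\Box p$ is false. So $\nu$ is false at $c$. Hence
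\[
N'(P):=\exists z\big((u\neq z)\subseteq P\land\neg P(z)\land Rcz\land\eta\big)
\]
implies $N(P)$. The sentence $N'(P)$ is of kind ($\uparrow$), and its resultant is equivalent to $\eta$.

Now the translation $N(P)\lor N(Q)$ of $\neg(\nu(p)\land\nu(q))$ is equivalent to
\[
\big(N(P)\lor N'(Q)\big)\ \lor\ \big(N(Q)\lor N'(P)\big).
\]
The first case is an Ackermann form in $Q$. Its resultant is equivalent to $N(P)\lor\eta$, and so to $\eta$. The second case reduces to $\eta$ in the same way, by eliminating $P$ first. Thus a procedure which makes first-order case distinctions, and chooses the order separately in each case, can succeed on a non-canonical formula.
\end{exa}

The initial case distinction of \SQEMA\ is harmless, because its cases are themselves modal formulae.

\section{Canonicity of reducible formulae}

\subsection{The standard part map}

Fix a descriptive frame $\mathfrak F=(W,R,\WW)$ and an $L$-structure $M$ with underlying pointed frame $(W,R,w)$. Regard $\mathcal N=(M,\WW,\in)$ as a two-sorted first-order structure, with a sort for points and a sort for admissible sets. Let
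\[
\mathcal N^*=(M^*,\WW^*,\in)
\]
be a $\kappa$-saturated elementary extension, where $\kappa>|\WW|$ is infinite. Let $(W^*,R^*)$ be the frame underlying $M^*$.

For $U\in\WW^*$ put $\widehat U=\{a\in W^*:\mathcal N^*\models a\in U\}$. By elementarity, the family of these sets is closed under complement, and on $\WW$ the map $U\mapsto\widehat U$ commutes with the Boolean operations and with $\dia$.

Hence, for each $a\in W^*$, the family $\{U\in\WW:a\in\widehat U\}$ is an ultrafilter of $\WW$. As $\mathfrak F$ is compact and differentiated, exactly one point of $W$ lies in all its members. We call this point $\st(a)$. Thus
\begin{equation}\label{eq:st}
\st^{-1}[U]=\widehat U\ \text{ for } U\in\WW,\qquad \st(v)=v\ \text{ for } v\in W.
\end{equation}

The first lemma is Fine's construction \cite{Fine}, adapted to general frames.

\begin{lem}\label{lem:bm}
The map $\st\colon(W^*,R^*)\to(W,R)$ is a bounded morphism.
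\end{lem}

\begin{proof}
Let $R^*ab$. If $\st(b)\in U\in\WW$, then $b\in\widehat U$, so $a\in\dia\widehat U=\widehat{\dia U}$, so $\st(a)\in\dia U$. By tightness, $R\,\st(a)\,\st(b)$.

Now let $R\,\st(a)\,v$. For every admissible $U$ containing $v$ we have $\st(a)\in\dia U$, and so $a\in\dia\widehat U$. These sets $U$ are closed under finite intersections. Hence $\{Ray\}\cup\{y\in U:v\in U\in\WW\}$ is finitely satisfiable. If $b$ realizes it, then $R^*ab$ and $\st(b)=v$.
\end{proof}

The second lemma takes the place of the syntactic invariant. Note that it assumes nothing about $X$, and nothing about the shape of the formula defining $Y$.

\begin{lem}[Separation]\label{lem:sep}
Let $X\subseteq W$, and let $Y\subseteq W^*$ be definable with parameters in $\mathcal N^*$.
\begin{enumerate}
\item If $Y\subseteq\st^{-1}[X]$, then $Y\subseteq\widehat U\subseteq\st^{-1}[X]$ for some $U\in\WW^*$.
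\item If $\st^{-1}[X]\subseteq Y$, then $\st^{-1}[X]\subseteq\widehat U\subseteq Y$ for some $U\in\WW^*$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim (2) follows from (1) by taking complements. For (1), let
\[
\mathcal D=\{V\in\WW:Y\subseteq\widehat V\}.
\]
This family is closed under finite intersections. So the first-order conditions on $U$ which say $Y\subseteq\widehat U$, and $\widehat U\subseteq\widehat V$ for each $V\in\mathcal D$, are finitely satisfiable. By saturation, some $U\in\WW^*$ satisfies all of them.

Let $b\in\widehat U$. We must show that $\st(b)\in X$. If $\st(b)\in V\in\WW$, then $Y$ meets $\widehat V$. For otherwise $W\setminus V\in\mathcal D$, which gives $b\notin\widehat V$, contrary to \eqref{eq:st}. Hence
\[
\{y\in Y\}\cup\{y\in V:\st(b)\in V\in\WW\}
\]
is finitely satisfiable. A realization $a$ lies in $Y$ and has $\st(a)=\st(b)$. Since $Y\subseteq\st^{-1}[X]$, we get $\st(b)\in X$.
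\end{proof}

\subsection{Ackermann's lemma on descriptive frames}

\begin{lem}\label{lem:key}
Suppose that $M\models T$, and let $\Psi_n,\dots,\Psi_0$ be a local or global reduction of $\phi$ over $T$. Let $1\le i\le n$, and let $\ov U=U_1,\dots,U_{i-1}$ be admissible. If $M\models\Psi_i(\ov U,X)$ for some $X\subseteq W$, then this holds for some admissible $X$.
\end{lem}

\begin{proof}
By Proposition \ref{prop:correct}, there are $X_{i+1},\dots,X_n\subseteq W$ such that
\[
M\models\Psi_n(\ov U,X,X_{i+1},\dots,X_n).
\]
This says that $\phi$ is false under the displayed valuation, at $w$ in the local case and at some point in the global case. Pull the valuation back along $\st$. By Lemma \ref{lem:bm} and \eqref{eq:st},
\[
M^*\models\Psi_n\big(\widehat U_1,\dots,\widehat U_{i-1},\st^{-1}[X],\st^{-1}[X_{i+1}],\dots,\st^{-1}[X_n]\big).
\]
Since $M^*\models T$, Proposition \ref{prop:correct} applies to $M^*$ and arbitrary subsets of $W^*$. It gives
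\[
M^*\models\Psi_i\big(\widehat U_1,\dots,\widehat U_{i-1},\st^{-1}[X]\big).
\]

So some disjunct of the Ackermann form of $\Psi_i$ holds for these values, with witnesses $\ov a$ in $W^*$ for $\ov z$. Suppose that it is of kind ($\uparrow$). Let $Y$ be the set defined by $A(u,\ov a)$ when $P_j$ is interpreted as $\widehat U_j$ for $j<i$. Then $Y$ is definable in $\mathcal N^*$ from $\ov a$ and $\ov U$, we have $Y\subseteq\st^{-1}[X]$, and $B$ holds of $\st^{-1}[X]$.

Lemma \ref{lem:sep}(1) provides $U\in\WW^*$ with $Y\subseteq\widehat U\subseteq\st^{-1}[X]$. By downwards monotonicity $B$ holds of $\widehat U$, and hence so does the whole disjunct. For a disjunct of kind ($\downarrow$) we use Lemma \ref{lem:sep}(2) in the same way. In either case
\[
M^*\models\Psi_i\big(\widehat U_1,\dots,\widehat U_{i-1},\widehat U\big)\quad\text{for some }U\in\WW^*.
\]
This is a first-order statement about $\mathcal N^*$, whose only parameters $\ov U$ lie in $\mathcal N$. It therefore holds in $\mathcal N$, as required.
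\end{proof}

\begin{thm}\label{thm:main}
Let $\mathfrak F=(W,R,\WW)$ be descriptive, let $w\in W$, and suppose that $(W,R,w)$ underlies a model of $T$.
\begin{enumerate}
\item If $\phi$ is reducible over $T$, then $\mathfrak F,w\Vdash\phi$ if and only if $(W,R),w\Vdash\phi$.
\item If $\phi$ is globally reducible over $T$, then $\mathfrak F\Vdash\phi$ if and only if $(W,R)\Vdash\phi$.
\end{enumerate}
In particular, reducible formulae are locally d-persistent, globally reducible formulae are d-persistent, and both are canonical.
\end{thm}

\begin{proof}
Validity in $(W,R)$ trivially implies validity in $\mathfrak F$. Conversely, let $M$ be the given model of $T$, and suppose that $\phi$ is refuted in $(W,R)$, at $w$ in case (1). Then $M\models\Psi_0$.

Suppose that admissible sets $U_1,\dots,U_{i-1}$ satisfy $\Psi_{i-1}$ in $M$. Then $M\models\Psi_i(U_1,\dots,U_{i-1},X)$ for some $X\subseteq W$. By Lemma \ref{lem:key} we may take $X$ to be an admissible set $U_i$. After $n$ steps we have $M\models\Psi_n(U_1,\dots,U_n)$, which is the required refutation of $\phi$ in $\mathfrak F$.
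\end{proof}

\subsection{Consequences for the algorithms}

\begin{cor}\label{cor:alg}
Every modal formula on which monotonicity-based \SQEMA\ succeeds is locally d-persistent. Every modal formula on which DLS with standard unskolemization succeeds is canonical.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:main} with Lemmas \ref{lem:sqema} and \ref{lem:dls}, and note that local d-persistence is preserved under conjunction.
\end{proof}

Theory reasoning was proposed as an extension of \SQEMA\ in \cite[Section 6]{CGV}. Say that a set $T$ of sentences in $R$ and $=$ \emph{describes} a normal modal logic $\Lambda$ if all models of $T$ validate $\Lambda$, and the underlying frame of every descriptive frame for $\Lambda$ is a model of $T$. Such a logic is canonical, and strongly complete for the models of $T$. For instance, a logic axiomatized by inductive formulae is described by their correspondents.

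\begin{cor}\label{cor:theory}
Let $T$ describe $\Lambda$, and let $\Gamma$ be a set of formulae, each reducible or globally reducible over $T$. Then the least normal logic containing $\Lambda\cup\Gamma$ is described by $T$ together with the sentences $\forall x\,\neg\Psi_0(x/c)$ given by the reductions.
\end{cor}

\begin{proof}
Models of the extended theory validate $\Gamma$, by Proposition \ref{prop:correct}. Given a descriptive frame for $\Lambda\cup\Gamma$, its underlying frame satisfies $T$. So it validates $\Gamma$ by Theorem \ref{thm:main}, and hence satisfies the new sentences.
\end{proof}

The corollary can be iterated: each frame condition, once computed, may be assumed in all later reductions.

\section{A semantic description of reducibility}

We now show that the existence of a reduction can be read off from the refuting valuations.

\begin{defi}
A family $\mathcal C$ of subsets of $W$ is \emph{convex} if $X\subseteq Y\subseteq Z$ and $X,Z\in\mathcal C$ imply $Y\in\mathcal C$. A \emph{cone} is a convex family which has a least or a greatest member.
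\end{defi}

Cones are not assumed to be definable in any way.

\begin{thm}\label{thm:cones}
For a sentence $\Psi$ of $L(P)$, the following are equivalent.
\begin{enumerate}
\item $\Psi$ is $T$-equivalent to an Ackermann form in $P$ in which each $B$ is negative in $P$ for kind $(\uparrow)$, and positive in $P$ for kind $(\downarrow)$.
\item $\Psi$ is $T$-equivalent to an Ackermann form in $P$ over $T$.
\item For every countable model $M$ of $T$, the family $S(M)=\{X:M\models\Psi(X)\}$ is a union of countably many cones.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (1) implies (2). Each disjunct of an Ackermann form, with fixed values of $\ov z$, defines a cone or the empty family. So (2) implies (3).

Assume (3). Let $\Delta$ be the set of all sentences of kind ($\uparrow$) or ($\downarrow$) which meet the polarity condition of (1) and logically imply $\Psi$. We claim that every countable recursively saturated model $(M,X)$ of $T\cup\{\Psi\}$ satisfies a member of $\Delta$. Given the claim, $T\cup\{\Psi\}\cup\{\neg\delta:\delta\in\Delta\}$ is inconsistent by (M1), and (1) follows by compactness. We prove the claim in four steps.

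\smallskip
\emph{Step 1: an invariant lower end.} Let $G$ be the automorphism group of the $L$-structure $M$, with the topology of pointwise convergence. It is a Polish group. The cosets of the pointwise stabilizers $G_{\ov a}$ of finite tuples $\ov a$ form a base of its topology.

The family $S(M)$ is invariant under $G$. Write it as a countable union of cones $\mathcal C_k$. Then the sets $\{g:gX\in\mathcal C_k\}$ cover $G$. By the Baire category theorem, one of them is dense in some coset $g_0G_{\ov a}$. For that $k$ put $\mathcal C=g_0^{-1}\mathcal C_k$. Then $\mathcal C\subseteq S(M)$ is a cone, and
\[
H=\{g\in G_{\ov a}:gX\in\mathcal C\}
\]
is dense in $G_{\ov a}$. We assume that $\mathcal C$ has a least member $C$, and find a sentence of kind ($\uparrow$). The other case follows by replacing $P$ with $\neg P$, and gives kind ($\downarrow$).

The condition $C\subseteq gX$ on $g$ is closed and holds on $H$, so it holds on all of $G_{\ov a}$. Thus $C$ is contained in the $G_{\ov a}$-invariant set
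\[
K=\bigcap\{gX:g\in G_{\ov a}\}.
\]
Pick $g\in H$. If $K\subseteq Y\subseteq X$, then $C\subseteq K=gK\subseteq gY\subseteq gX$, so $gY\in\mathcal C$ by convexity. Therefore
\begin{equation}\label{eq:K}
K\subseteq Y\subseteq X\quad\text{implies}\quad Y\in S(M).
\end{equation}

\smallskip
\emph{Step 2: $K$ is covered by definable subsets of $X$.} Let $b\in K$. Its orbit under $G_{\ov a}$ lies in $X$. By (M2), so does every point with the same $L$-type as $b$ over $\ov a$. Hence the recursive set
\[
\{\theta(u,\ov a)\leftrightarrow\theta(b,\ov a):\theta\text{ an $L$-formula}\}\cup\{\neg P(u)\}
\]
is not realized in $(M,X)$, and so is not finitely satisfiable. It follows that some $L$-formula $\theta(u,\ov a)$ holds of $b$ and defines a subset of $X$.

\smallskip
\emph{Step 3: one definable subset suffices.} Take a new unary predicate $P'$. Let $\Sigma$ consist of $\neg\Psi(P')$, of $P'\subseteq P$, and of the sentences
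\[
\big(\theta(u,\ov a)\subseteq P\big)\to\big(\theta(u,\ov a)\subseteq P'\big)
\]
for all $L$-formulae $\theta$. By Step 2 and \eqref{eq:K}, no expansion of $(M,X,\ov a)$ satisfies $\Sigma$. By (M3), some finite part of $\Sigma$ is inconsistent with $\mathrm{Th}(M,X,\ov a)$.

Let $A(u,\ov a)$ be the disjunction of those $\theta$ in this finite part which define subsets of $X$. Then $A$ defines a subset of $X$. For the remaining $\theta$, the displayed sentence has an antecedent refuted by $\mathrm{Th}(M,X,\ov a)$. So there is a sentence $\chi(P,\ov a)$, true in $(M,X)$, such that
\[
\chi(P,\ov a)\ \models\ \big(A(u,\ov a)\subseteq P'\land P'\subseteq P\big)\to\Psi(P').
\]

\smallskip
\emph{Step 4: interpolation.} On the left $P'$ does not occur, and on the right $P$ occurs only negatively. By (M4) there is an interpolant $B(P,\ov a)$ which is negative in $P$ and does not contain $P'$. The sentence
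\[
\exists\ov z\,\big(A(u,\ov z)\subseteq P\land B(P,\ov z)\big)
\]
is true in $(M,X)$. It implies $\Psi$, as we see by taking $P'$ to be $P$. So it belongs to $\Delta$, which proves the claim.
\end{proof}

Given $\phi(p_1,\dots,p_n)$, an $L$-structure $M$ and $X_1,\dots,X_{i-1}\subseteq W$, let
\[
\mathrm{Ref}_i(M;X_1,\dots,X_{i-1})
\]
be the family of those $X_i\subseteq W$ for which there are $X_{i+1},\dots,X_n$ such that $\phi$ is false at $w$ under the valuation $X_1,\dots,X_n$.

\begin{thm}[Sahlqvist theorem without syntax]\label{thm:sem}
A modal formula $\phi$ is reducible over $T$ if and only if its variables can be listed as $p_1,\dots,p_n$ so that the following holds:
\begin{quote}
for every countable model $M$ of $T$, every $i$ with $1\le i\le n$, and all $X_1,\dots,X_{i-1}\subseteq W$, the family $\mathrm{Ref}_i(M;X_1,\dots,X_{i-1})$ is a union of countably many cones.
\end{quote}
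If this holds with $T=\emptyset$, then $\phi$ is locally first-order definable and locally d-persistent.
\end{thm}

\begin{proof}
Given a reduction, $\Psi_i$ defines $\mathrm{Ref}_i$ in the models of $T$, by Proposition \ref{prop:correct}. The condition then follows from Theorem \ref{thm:cones}, applied with $L(P_1,\dots,P_{i-1})$ in place of $L$.

Conversely, assume the condition. Put $\Psi_n=\ST(\neg\phi,c)$, and suppose that $\Psi_n,\dots,\Psi_i$ have been constructed, with $i\geq1$. As in Proposition \ref{prop:correct}, the sentence $\Psi_i$ defines $\mathrm{Ref}_i$ in the models of $T$. By Theorem \ref{thm:cones} it is $T$-equivalent to an Ackermann form in $P_i$, and we let $\Psi_{i-1}$ be the resultant.

For the last assertion take $L$ to consist of $R$ and $c$ only, and apply Proposition \ref{prop:correct} and Theorem \ref{thm:main}.
\end{proof}

\begin{exa}\label{ex:cones}
We apply the criterion in three cases.
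\begin{enumerate}
\item Let $T$ say that every point has at most $m$ successors. The truth of any $\phi$ at $w$ then depends only on the valuation on a finite set $N$. So $\mathrm{Ref}_i$ is a finite union of cones $\{X:X\cap N=Y\}$, and every formula is reducible over $T$. Corollary \ref{cor:theory} recovers the known canonicity of all normal extensions of the logic of these frames \cite{Bellissima}.

\item Convexity cannot be omitted. Every refuting value of $p$ for the formula $\nu$ of Example \ref{ex:order} is contained in a refuting value $W\setminus\{z\}$. So on a countable frame the refuting values form a countable union of families with a greatest member. Yet $\nu$ is not canonical.

\item McKinsey's formula $\Box\dia p\to\dia\Box p$ is not reducible over transitivity. Let an irreflexive root $w$ see countably infinitely many two-point clusters, with no edges between the clusters. A value of $p$ refutes the formula at $w$ exactly when it contains one point of each cluster. There are continuum many such values, and two of them are comparable only if they agree outside $w$. So each cone of refuting values has at most two members.
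\end{enumerate}
\end{exa}

\section{Normal lattice expansions}

The argument of Section 4 needs neither complements nor distributivity. We now give it in the setting of ALBA.

\subsection{Reductions of inequalities}

We follow \cite[Section 1]{CP19}. A \emph{normal lattice expansion} $\mathbb D$ is a bounded lattice with two families of operations, $\mathcal F$ and $\mathcal G$. Each operation has an order type $\varepsilon$. It is regarded as a map $\mathbb D^\varepsilon\to\mathbb D$, where $\mathbb D^\varepsilon$ is a product of copies of the lattice and its order dual, with order $\le^\varepsilon$. In each coordinate, the operations of $\mathcal F$ preserve finite joins and those of $\mathcal G$ preserve finite meets, including empty ones.

The expansion is \emph{perfect} if it is complete, these laws hold for arbitrary joins and meets, the set $J^\infty$ of completely join-irreducible elements is join-dense, and the set $M^\infty$ of completely meet-irreducible elements is meet-dense. Each operation then has a residual in each coordinate.

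The \emph{canonical extension} $\mathbb D^\delta$ is a perfect expansion which contains $\mathbb D$ as a subalgebra. Meets of subsets of the carrier $D$ are called \emph{closed}, and joins of such subsets \emph{open}. We use the following properties \cite{GH,CP19}.
\begin{description}
\item[Density] Every element is a join of closed elements and a meet of open elements.
\item[Compactness] If $S,S'\subseteq D$ and $\bigwedge S\le\bigvee S'$, then the same holds for some finite subsets of $S$ and $S'$.
\item[Extension] If $f\in\mathcal F$ and $\ov k$ is closed in $(\mathbb D^\delta)^\varepsilon$, then $f(\ov k)$ is the meet of all $f(\ov a)$ with $\ov a$ in $D$ and $\ov k\le^\varepsilon\ov a$. The dual holds for $\mathcal G$.
\end{description}

We interpret the following language in perfect expansions. Terms are built from variables $p_i$, nominals $\mathbf j$ ranging over $J^\infty$, and co-nominals $\mathbf m$ ranging over $M^\infty$, using all the operations and their residuals. Formulae are built from inequalities between terms by the Boolean connectives and by quantifiers over nominals and co-nominals. For each formula $\chi$ we also admit the terms $\bigvee\{\mathbf j:\chi\}$ and $\bigwedge\{\mathbf m:\chi\}$. In this section $T$ is a set of sentences without variables $p_i$, and its models are perfect expansions.

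An Ackermann form in $p$ is now a finite disjunction of formulae $\exists\ov z(\alpha\le p\land B)$ and $\exists\ov z(p\le\alpha\land B)$. Here $\ov z$ consists of nominals and co-nominals, $\alpha$ is a term without $p$, and $B$ is respectively downwards or upwards monotone in $p$ over $T$. Resultants and reductions are defined as in Section 2, and a reduction of an inequality $s\le t$ of the original signature starts from $\Psi_n=\neg(s\le t)$. Proposition \ref{prop:correct} holds with the same proof.

\begin{thm}\label{thm:LE}
Let $s\le t$ be reducible over $T$, and let $\mathbb D$ be a normal lattice expansion with $\mathbb D^\delta\models T$. If $s\le t$ is valid in $\mathbb D$, then it is valid in $\mathbb D^\delta$. In particular, every inequality reducible over the empty theory is canonical.
\end{thm}

\subsection{Proof of the theorem}

Let $\mathbb E$, with carrier $E$, be $\mathbb D^\delta$ equipped with the residuals and with predicates for $D$, $J^\infty$ and $M^\infty$. Let $\mathbb E^*$ be a $\kappa$-saturated elementary extension, where $\kappa>|E|$ is infinite. Write $D^*$, $J^*$ and $M^*$ for the interpretations of the three predicates. Let $\mathbb C$ be the MacNeille completion of the lattice $E^*$. Thus $E^*$ is join-dense and meet-dense in $\mathbb C$, and all joins and meets existing in $E^*$ are preserved.

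\begin{lem}\label{lem:C}
The operations of $\mathbb E^*$ extend so that $\mathbb C$ is a perfect expansion. For parameters in $E^*$, all terms and formulae have the same values in $\mathbb C$ as in $\mathbb E^*$. In particular, $\mathbb C\models T$.
\end{lem}

\begin{proof}
By elementarity $J^*$ is join-dense in $E^*$, and hence in $\mathbb C$. So it contains every completely join-irreducible element of $\mathbb C$. Conversely, let $j\in J^*$. By elementarity, $E^*$ has a greatest element strictly below $j$. By join-density it is also the greatest such element of $\mathbb C$, so $j$ is completely join-irreducible there. The dual holds for $M^*$.

For $f\in\mathcal F$ put
\[
f^{\mathbb C}(\ov x)=\bigvee\{f(\ov b):\ov b\text{ in }E^*,\ \ov b\le^\varepsilon\ov x\}.
\]
This extends $f$. Fix a coordinate, say the first, and let $f^\sharp$ be the corresponding residual in $\mathbb E^*$. Read each coordinate in the order given by $\varepsilon$. For $d\in E^*$ we then have
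\[
f^{\mathbb C}(x,\ov y)\le d\quad\text{iff}\quad x\le\bigwedge\{f^\sharp(d,\ov b):\ov b\text{ in }E^*,\ \ov b\le\ov y\}.
\]
Since $E^*$ is meet-dense, $f^{\mathbb C}$ preserves arbitrary joins in this coordinate. When $\ov y$ lies in $E^*$, the meet on the right is $f^\sharp(d,\ov y)$. So the residual of $f^{\mathbb C}$ extends $f^\sharp$. The operations of $\mathcal G$ are treated dually.

The second assertion now follows by simultaneous induction on terms and formulae. For a term $\bigvee\{\mathbf j:\chi\}$, the join exists in $E^*$ by elementarity, and it is preserved in $\mathbb C$. The same holds for meets.
\end{proof}

The map in the next lemma is a version of the embedding of \cite{GHV}; see also \cite{Goldblatt}. It plays the role of $\st^{-1}$, and in general differs from the inclusion of $E$ in $E^*$.

\begin{lem}\label{lem:e}
There is an embedding of lattice expansions $e\colon\mathbb D^\delta\to\mathbb C$, the identity on $D$, with the following property. For $u\in E$ and $b\in E^*$, if $b\le e(u)$ then $b\le a\le e(u)$ for some $a\in D^*$, and if $e(u)\le b$ then $e(u)\le a\le b$ for some $a\in D^*$.
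\end{lem}

\begin{proof}
For $b\in E^*$ define, in the lattice $E$,
\[
k_b=\bigwedge\{a\in D:b\le a\},\qquad o_b=\bigvee\{a\in D:a\le b\}.
\]
Fix $u\in E$. We show that $\{b:k_b\le u\}$ and $\{d:u\le o_d\}$ form a cut of $E^*$. If $k_b\le u\le o_d$, compactness gives $a\in D$ with $b\le a\le d$. If instead $k_b\nleq u$, density gives an ideal $I$ of $D$ with $u\le\bigvee I$ and $k_b\nleq\bigvee I$. Then no member of $I$ is above $b$. By saturation, $I$ has an upper bound $d\in E^*$ with $b\nleq d$, and for this $d$ we have $u\le o_d$. So the first set consists exactly of the lower bounds of the second. Dually, the second consists exactly of the upper bounds of the first.

Let $e(u)\in\mathbb C$ be the element given by this cut. For all $b\in E^*$,
\begin{equation}\label{eq:e}
b\le e(u)\iff k_b\le u,\qquad\qquad e(u)\le b\iff u\le o_b.
\end{equation}
The first equivalence shows that $e$ preserves arbitrary meets, and the second that it preserves arbitrary joins. By compactness, $e$ is the identity on $D$. If $k\in E$ is closed, then $k_k=k$, so $k\le e(u)$ if and only if $k\le u$. By density, $e$ is injective.

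Let $f\in\mathcal F$. Both $e(f(\ov u))$ and $f^{\mathbb C}(e(\ov u))$ preserve arbitrary joins in each coordinate of $E^\varepsilon$. So it suffices to compare them at a closed tuple $\ov k$. Let $\Phi$ be the filter of tuples $\ov a$ in $D$ with $\ov k\le^\varepsilon\ov a$. Computing in $\mathbb C^\varepsilon$ and $\mathbb C$ respectively, we have
\[
e(\ov k)=\bigwedge\Phi,\qquad e(f(\ov k))=\bigwedge\{f(\ov a):\ov a\in\Phi\}.
\]
Hence $f^{\mathbb C}(e(\ov k))\le e(f(\ov k))$, by monotonicity. Conversely, let $b\in E^*$ lie below $e(f(\ov k))$. The conditions $b\le f(\ov y)$, and $\ov y\le^\varepsilon\ov a$ for all $\ov a\in\Phi$, are finitely satisfiable. A realization shows that $b\le f^{\mathbb C}(e(\ov k))$. So $e$ preserves $f$. Dually, it preserves the operations of $\mathcal G$.

Finally, let $b\le e(u)$. By saturation there is an $a\in D^*$ above $b$ which lies below every member of $D$ above $b$. Then $k_a\le k_b\le u$, so $a\le e(u)$ by \eqref{eq:e}. The other case is dual.
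\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LE}]
As for Theorem \ref{thm:main}, it suffices to prove the following: if $\ov a$ is a tuple in $D$ and $\mathbb E\models\Psi_i(\ov a,u)$ for some $u\in E$, then this holds for some $u\in D$.

By correctness, the values $\ov a,u$ extend to a refutation of $s\le t$ in $\mathbb D^\delta$. The embedding $e$ carries it to a refutation in $\mathbb C$. Since $\mathbb C$ is a perfect model of $T$, correctness gives $\mathbb C\models\Psi_i(\ov a,e(u))$.

So some disjunct of the Ackermann form holds, with witnesses in $J^*\cup M^*$. By Lemma \ref{lem:C}, the value $b$ of its term $\alpha$ lies in $E^*$. By Lemma \ref{lem:e}, some $a\in D^*$ lies between $b$ and $e(u)$. The monotonicity of $B$ gives $\mathbb C\models\Psi_i(\ov a,a)$, and hence $\mathbb E^*\models\Psi_i(\ov a,a)$. By elementarity, $\mathbb E\models\Psi_i(\ov a,a')$ for some $a'\in D$.
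\end{proof}

\section{Concluding remarks and further work}

For algorithms which eliminate variables by Ackermann's lemma in a fixed order, the proof of canonicity now comes down to checking that the other rules are equivalences. Any first-order simplifier may be added without reopening that proof. We end with the limits of the result, and two questions.

\begin{description}
\item[Searching for reductions] By Theorem \ref{thm:cones}, polarity can always replace monotonicity. So, for recursively enumerable $T$, a search through Ackermann forms and first-order proofs finds a reduction whenever one exists. Which first-order conditions arise in this way? By Proposition \ref{prop:pure}, pure formulae do not express them all.

\item[Recursive elimination] The negation of the formula $\nu$ from Example \ref{ex:order} has the shape ($\uparrow$), except that $P$ occurs positively in $A$. Its fixed-point resultant is equivalent to the first-order sentence $\eta$. So the recursive form of Ackermann's lemma does not guarantee canonicity, even when its result is first-order definable.

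\item[Choice] Over transitive frames, McKinsey's formula is elementary and axiomatizes a canonical logic, but by Example \ref{ex:cones} it is not reducible there. First-order theory reasoning together with the Ackermann-rule therefore cannot treat it. Is there a comparable theorem for a rule which chooses one among uncountably many minimal valuations?

\item[Constructive canonicity] Our proofs use saturated models. They do not replace the constructive canonicity results discussed in \cite{CP19}.
\end{description}

\end{document}
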